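# Beyond Coupling Cost: How Much of the Optimal Transport Saving Does Flow Matching Obtain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow Matching (FM) is often trained on noise–data pairs that have been made cheaper by Optimal Transport (OT). How does the cost of these pairs relate to the cost of the resulting flow? We measure both by their *saving*, the cost removed relative to independent pairing. For Gaussian noise, we determine the saving of minibatch OT pairs up to a factor of 22, for every target, dimension and batch size. It can be a vanishing fraction of the optimal saving. We prove that the exact flow trained on these pairs nevertheless obtains a universal fraction, whatever the batch size. The same holds for entropic OT pairs, and independent pairs give at least one half. In contrast, the noise law matters. For every log-concave noise law, we determine the worst-case fraction up to a factor of 18. It is zero for uniform, Laplace and logistic noise.

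**Keywords:** Flow Matching, Optimal Transport, Minibatch Couplings, Majorizing Measures

## 1. Introduction

FM learns a velocity field from straight interpolations between paired noise and data samples [2, 3]. Two couplings are involved: the *training coupling*, which supplies the pairs, and the coupling that the flow produces. Minibatch and entropic OT lower the cost of the first in order to improve the second [4, 5].

Han and Lee [1] ask whether cost should guide this design. For four atoms near a square, they show under regularity hypotheses that FM and OT differ at first order in routing but at second order in cost. Their analysis starts from a target on which the two maps coincide, so it leaves open why the costs should be comparable elsewhere.

They also note that extra ambient dimensions add the same constant to every cost. A cost ratio near one can therefore be achieved even by independent pairing. The informative quantity is the *saving* over independent pairing. We ask: **what fraction of the optimal saving does FM obtain on an arbitrary target, and what determines this fraction?**

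Our contributions are the following.

(i) With Gaussian noise, **FM obtains a universal fraction of the optimal saving** under independent pairing, under minibatch OT of any batch size, and under entropic OT of any strength.

(ii) We give a **two-sided formula for the saving of the minibatch pairs themselves**. Together with (i), it shows that the training cost does not predict even the order of the flow's saving.

(iii) We give a **two-sided formula for the worst-case fraction under any log-concave noise**. For i.i.d. coordinates, a dimension-free guarantee exists exactly when the tails are Gaussian from above and below.

## 2. Related Work

**Optimal Transport for Flow Matching.** Minibatch couplings were introduced to FM in [4, 5], and the minimal training loss tends to zero as the batch grows [4]. Large-batch rates for the expected minibatch plan are studied in [6, 7]. Our estimates hold at every batch size, with constants independent of the target and the dimension.

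**Differences between FM and OT.** Diffusion flows look nearly optimal in experiments [8], although they are not optimal in general [9, 10, 11]. A flow never costs more than its training coupling [2], but it may fail to improve on that coupling [10, 12]. None of these results bounds the fraction of the optimal saving from below.

**Estimation and Gaussian processes.** The optimal saving is Fernique's functional, which underlies the majorizing measure theorem [13]. Recent work compares it with the integrated error of Bayesian denoising [14, 15, 16], and [17] treats non-Gaussian processes. For independent Gaussian pairs, some constant fraction follows by combining these works with [2], and we regard that case as an observation. Our main results concern dependent pairs and general noise.

We use chaining with mutual information [15, 18], an information bound of Haussler and Opper [19], and a comparison across noise levels similar to that in [17]. Our worst-case targets adapt the pulse-position codes of Verdú [20].

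## 3. Proposed Method

Section 3.1 states the results. Section 3.2 relates saving, training loss and a local entropy of the target. Sections 3.3 and 3.4 treat the minibatch pairs and the minibatch flow. Section 3.5 gives guarantees for entropic pairs and general noise, and Section 3.6 constructs matching worst-case targets.

### 3.1. Setup

Let $\mu$ be a centered noise law and $\nu$ a target on $\mathbb R^d$. Both have finite second moments, and neither is a point mass. We write $\gamma$ for the standard Gaussian law. Logarithms are natural.

A coupling $\pi$ of $Z\sim\mu$ and $X\sim\nu$ has cost $\frac12\mathbb E|Z-X|^2$. Its saving and the optimal saving are
$$
s=s(\pi)=\mathbb E\langle Z,X\rangle,\qquad F=F(\nu)=\max_\pi s(\pi).
$$

Given a training coupling $\pi$, set $X_t=(1-t)Z+tX$ and $v_t(x)=\mathbb E[X-Z\mid X_t=x]$. An *FM flow* is a random absolutely continuous path with $\dot x_t=v_t(x_t)$ for almost every $t$, such that $x_t$ has the law of $X_t$ for all $t\in[0,1]$. One exists by the superposition principle [21, Theorem 8.2.1]. It is the usual flow whenever the ODE has unique solutions, and our bounds hold for every FM flow. Its output and saving are
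$$
T=x_1,\qquad S=\mathbb E\langle x_0,T\rangle\le F .
$$
The excess cost of [1] is $\Delta C=F-S$.

The *minibatch coupling* $\pi_k$ is the law of one pair in the optimal matching of $k$ independent noise samples with $k$ independent data samples. We write $s_k$ for its saving. The *entropic coupling* of strength $\varepsilon>0$ maximizes $s(\pi)-\varepsilon I(Z;X)$, where $I$ is mutual information.

**Theorem 1 (saving of the flow).** *Let $\mu=\gamma$. For every dimension and every target:*

*(a) the independent coupling gives $S\ge F/2$;*

*(b) every entropic coupling gives $S\ge F/12$;*

*(c) every minibatch coupling gives $S\ge cF$, where $c>0$ is universal.*

We do not optimize the constant in (c). The proof gives $c=1/27000$.

To describe the minibatch pairs, define the *local entropy* of $\nu$ and its truncated integral:
$$
j_u(x)=-\log\int e^{-u^2|x-x'|^2/2}\,\nu(dx'),\qquad
\mathcal J_k=\int_0^\infty\mathbb E\min\{j_u(X),\log k\}\,\frac{du}{u^2}.
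$$

**Theorem 2 (saving of the pairs).** *Let $\mu=\gamma$. For every dimension, every target and every $k\ge2$,*
$$
\mathcal J_k/22\le s_k\le \mathcal J_k .
$$

For a general noise law, let $\mu_b$ be the law of $Z+b$. Let $\sigma,L\in(0,\infty]$ be the smallest constants such that
$$
\log\mathbb E e^{\langle\theta,Z\rangle}\le\tfrac12\sigma^2|\theta|^2,\qquad
\mathrm{KL}(\mu_b\|\mu)\le\tfrac12L|b|^2
\qquad\text{for all }\theta,b .
$$
Both are unchanged when $\mu$ is replaced by a product power $\mu^{\otimes N}$. Let $\alpha(\mu)$ be the infimum of $S/F$ under independent pairing, over all product powers of $\mu$, all targets and all FM flows.

**Theorem 3 (the noise law).** *For every centered log-concave density $\mu$,*
$$
\frac1{9\,\sigma\sqrt L}\le\alpha(\mu)\le\frac2{\sigma\sqrt L}.
$$
*The lower bound does not need log-concavity. The upper bound needs only uniform laws on finite sets.*

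### 3.2. Saving, training loss and local entropy

As in [1], we rescale time and space. Put $u=t/(1-t)$ and
$$
Y_u=Z+uX,\qquad m_u(y)=\mathbb E[X\mid Y_u=y],\qquad e(u)=\mathbb E|X-m_u(Y_u)|^2 .
$$
The path $y_u=x_t/(1-t)$ solves $y_u'=m_u(y_u)$. It has the law of $Y_u$ at each time, and $y_u/u\to T$.

Since $X-Z=(X-X_t)/(1-t)$, the minimal training loss is
$$
M=\int_0^1\mathbb E|X-Z-v_t(X_t)|^2dt=\int_0^\infty e(u)\,du .
$$

**Loss becomes saving.** The following computation is from [2]. By orthogonality and Jensen's inequality,
$$
\mathbb E|X-Z|^2=M+\int_0^1\mathbb E|\dot x_t|^2dt\ge M+\mathbb E|T-x_0|^2 .
$$
Both couplings have the same marginals. Hence, for every noise law and training coupling,
$$
S\ge s+M/2. \tag{1}
$$

**Three information bounds.** The Gibbs variational formula gives
$$
j_u(x)=\min_q\Big\{\mathrm{KL}(q\|\nu)+\frac{u^2}2\int|x-x'|^2q(dx')\Big\}. \tag{2}
$$
In particular, $j_{au}\le a^2j_u$ for $a\ge1$. Write $J(u)=\mathbb E j_u(X)$ and $\mathcal J=\int_0^\infty J(u)u^{-2}du$.

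First, every observation $W$ of $X$ satisfies
$$
J(u)\le I(X;W)+u^2\,\mathbb E|X-\mathbb E[X\mid W]|^2. \tag{3}
$$
To see this, draw $X'$ from the posterior given $W$, and take $q$ in (2) to be the law of $X'$ given $X=x$. The entropy term averages to $I(X;X')\le I(X;W)$, and $\mathbb E|X-X'|^2$ is twice the estimation error.

Second, let $Q_u=\int\mathcal N(ux',I)\,\nu(dx')$. For any laws $P$ and $q$,
$$
\mathrm{KL}(P\|Q_u)\le \mathrm{KL}(q\|\nu)+\int \mathrm{KL}\big(P\,\|\,\mathcal N(ux',I)\big)\,q(dx'). \tag{4}
$$
This is data processing for the joint laws $q(dx')P(dy)$ and $\nu(dx')\mathcal N(ux',I)(dy)$.

Third, if $P$ has mean $\bar z$ and $P_b$ is its translate by $b$, then
$$
\mathrm{KL}(P_b\|\gamma)=\mathrm{KL}(P\|\gamma)+\langle b,\bar z\rangle+\tfrac12|b|^2\le2\,\mathrm{KL}(P\|\gamma)+|b|^2. \tag{5}
$$
The last step is the Donsker–Varadhan inequality. We also use the standard bound $I(X;W)\le\mathbb E\,\mathrm{KL}(\mathrm{law}(W\mid X)\|Q)$, valid for any reference law $Q$.

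**Lemma 4.** *For $\mu=\gamma$, the loss $M_0$ of the independent coupling satisfies*
$$
F\le M_0\le\mathcal J\le 3M_0\le 6F .
$$

Up to constants, the comparison of $F$ and $M_0$ is known [14, 15, 16]. We include a proof to fix the constants.

*Proof.* Let $Z$ and $X$ be independent, and put $I(u)=I(X;Y_u)$. The I–MMSE identity [22] states that $I(u)=\int_0^uwe(w)\,dw$. Thus $M_0=\int_0^\infty I(u)u^{-2}du$. Since $e$ is nonincreasing, $u^2e(u)\le2I(u)$.

Now (2) and (4) give $I(u)\le J(u)$, and (3) gives $J(u)\le3I(u)$. Inequality (1) gives $M_0\le2F$.

It remains to prove $F\le M_0$. Let $B$ be the Brenier map from $Q_u$ to $\gamma$. The density of $Q_u$ satisfies $-\nabla^2\log Q_u\preceq I$, so $B$ is Lipschitz by Caffarelli's contraction theorem [23]. Gaussian integration by parts and the Jacobian equation give
$$
\mathbb E\langle Z,B(Y_u)\rangle=\mathbb E\operatorname{tr}\nabla B(Y_u)\ge d+\mathbb E\log\det\nabla B(Y_u)=d-I(u).
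$$

Define $f(\tau)=\sup\mathbb E\langle X+\tau Z,Z'\rangle$, where $Z'\sim\gamma$ is coupled arbitrarily with $(X,Z)$. This function is convex, and at $\tau=1/u$ the supremum is attained by $B(Y_u)$. Hence $f'(\tau)\ge d-I(1/\tau)$ almost everywhere.

Moreover, $f(0)=F$ and $f(\tau)\le\sqrt{d(\mathbb E|X|^2+\tau^2d)}=\tau d+o(1)$ as $\tau\to\infty$. Integrating gives $F\le\int_0^\infty I(1/\tau)\,d\tau=M_0$. ∎

Lemma 4 and (1) prove Theorem 1(a).

### 3.3. Saving of the minibatch pairs

We prove Theorem 2. Denote the batches by $Z^1,\dots,Z^k$ and $X^1,\dots,X^k$, and set $K_{il}=e^{-u^2|X^i-X^l|^2/2}$.

**Upper bound.** Condition on the data batch. By exchangeability, $Z^1$ and its partner form a coupling of $\gamma$ with the empirical law of that batch. Applying Lemma 4 to the empirical law gives
$$
s_k\le\int_0^\infty\mathbb E\log\frac k{1+\sum_{l\ge2}K_{1l}}\;\frac{du}{u^2}.
$$
The logarithm is at most $\log k$.

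Given $X^1=x$, the variables $K_{1l}$, $l\ge2$, are independent, lie in $[0,1]$, and have mean $q=e^{-j_u(x)}$. Since $t^K\le1-K+Kt$,
$$
\mathbb E\frac1{1+\sum_{l\ge2}K_{1l}}=\int_0^1\mathbb E\,t^{\sum_{l\ge2}K_{1l}}dt\le\int_0^1(1-q+qt)^{k-1}dt\le\frac1{kq}.
$$
By Jensen's inequality, the conditional mean of the logarithm is therefore also at most $j_u(x)$. This proves $s_k\le\mathcal J_k$.

**Lower bound.** Again fix the data batch. Let $\bar\nu$ be the law on $\mathbb R^{kd}$ of a uniformly random permutation of it. No coupling of the noise batch with $\bar\nu$ beats the optimal matching. Lemma 4 in dimension $kd$ thus gives
$$
ks_k\ge\mathbb E F(\bar\nu)\ge\tfrac16\,\mathbb E\mathcal J(\bar\nu).
$$

At every point of its support, the local entropy of $\bar\nu$ is $-\log(\operatorname{per}K/k!)$, where $\operatorname{per}$ is the permanent. The inequality of Carlen, Lieb and Loss [24] states that
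$$
\frac{\operatorname{per}K}{k!}\le\prod_{i=1}^k\Big(\frac1k\sum_{l=1}^kK_{il}^2\Big)^{1/2}.
$$
By Jensen's inequality conditional on $X^i$, the mean local entropy is at least $\frac k2\,\mathbb E g(j_{\sqrt2u}(X))$, where
$$
g(t)=-\log\big(\tfrac1k+(1-\tfrac1k)e^{-t}\big).
$$

The function $g$ is increasing and concave, with $g(0)=0$. Also $g(\log k)=\log\frac{k^2}{2k-1}\ge\frac25\log k$, because $k^{8/5}\ge2k-1$ for $k\ge2$. Hence $g(t)\ge\frac25\min\{t,\log k\}$. Integrating in $u$ yields
$$
s_k\ge\tfrac16\cdot\tfrac12\cdot\tfrac25\cdot\sqrt2\,\mathcal J_k\ge\mathcal J_k/22 .\qquad∎
$$

### 3.4. Saving of the minibatch flow

Theorem 2 says that the pairs use local entropy only up to $\log k$. We now show that the rest appears in the training loss.

**Proposition 5.** *For $\mu=\gamma$ and $k\ge2$, the loss $M$ of $\pi_k$ satisfies $\mathcal J\le1225\,(M+\mathcal J_k)$.*

Together with (1), Lemma 4 and Theorem 2, this gives
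$$
F\le1225\,\big(2(S-s_k)+22s_k\big)\le27000\,S .
$$
The case $k=1$ is independent pairing, so Theorem 1(c) follows.

*Proof.* The three quantities are invariant under translations of $\nu$, so assume $\mathbb EX=0$. Put
$$
\rho=\mathbb E|X|,\qquad \ell_u=\log\frac1{u\rho},\qquad R_u=\max\{12\log k,\ \ell_u\},\qquad u_*=\frac{k^{-12}}\rho .
$$

We record two facts. The partner of $Z^1$ is one of $k$ points independent of $Z^1$. A union bound therefore gives
$$
\pi_k\le k\,\gamma\otimes\nu. \tag{6}
$$
Next, $\min\{j,\log k\}\ge(\log2)(1-e^{-j})$ and $\int_0^\infty(1-e^{-u^2r^2/2})u^{-2}du=r\sqrt{\pi/2}$. With $X'$ an independent copy of $X$, we obtain
$$
\mathcal J_k\ge(\log2)\sqrt{\pi/2}\;\mathbb E|X-X'|\ge\tfrac56\rho. \tag{7}
$$

**Step 1: growth of entropy forces estimation error.** Fix $u$. Let $E=\{x:j_u(x)\ge R_u\}$ and $p=\nu(E)$.

By (6), the law of $Z$ given $X=x$ has relative entropy at most $\log k$ with respect to $\gamma$. Then (2), (4) and (5) give
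$$
\mathrm{KL}\big(\mathrm{law}(Y_u\mid X=x)\,\|\,Q_u\big)\le2\log k+2j_u(x).
$$

Suppose $p>0$. Since $\nu\ge p\,\nu(\cdot\mid E)$, the local entropy of $\nu$ exceeds that of $\nu(\cdot\mid E)$ by at most $\log(1/p)$. Apply (3) to $\nu(\cdot\mid E)$ at level $7u$, with observation $Y_u$. Conditioning on $E$ and using $m_u$ as an estimator, we get
$$
\mathbb E[j_{7u}(X);E]\le p\log\tfrac1p+\mathbb E[2\log k+2j_u(X);E]+49u^2e(u).
$$

We have $p\log(1/p)\le2pR_u+e^{-2R_u}$, and $\log k\le R_u\le j_u$ on $E$. Outside $E$, we have $j_{7u}\le49j_u=49\min\{j_u,R_u\}$. Consequently, also when $p=0$,
$$
J(7u)\le6J(u)+49u^2e(u)+49\,\mathbb E\min\{j_u(X),R_u\}+\min\{1,u^2\rho^2\}.
$$
Integrate against $u^{-2}du$. The left side becomes $7\mathcal J$, and $\mathcal J$ is finite by Lemma 4. Therefore
$$
\mathcal J\le49M+49\mathcal R+2\rho,\qquad
\mathcal R=\int_0^\infty\mathbb E\min\{j_u(X),R_u\}\frac{du}{u^2}. \tag{8}
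$$
The range $u>u_*$ contributes at most $12\mathcal J_k$ to $\mathcal R$. The range $u\le u_*$ concerns rare, distant data points.

**Step 2: distant points cannot be recognized early.** Condition on both batches except $Z^1$. The partner of $Z^1=z$ maximizes $\langle z,X^l\rangle+c_l$, where $c_l$ is the best value for matching the remaining points. After merging equal data points, the resulting cells $C_l$ are convex.

Along any line, the density $\mathbf 1_{C_l}\gamma$ is unimodal. Translating it by $b$ thus changes it by at most $\sqrt{2/\pi}\,|b|$ in $L^1$. The conditional density of $Y_u$ is the sum of these densities translated by $uX^l$. Summing and averaging gives
$$
|\Pr(Y_u\in A)-\gamma(A)|\le ku\rho\qquad\text{for every Borel set }A .
$$

Take $A=\{y:|m_u(y)|\ge1/u\}$. Markov's inequality gives $\Pr(Y_u\in A)\le u\rho$, so $\gamma(A)\le(k+1)u\rho$.

Now let $u\le u_*$ and $4\le u^2|x|^2\le\ell_u/2$. By (6) and Cauchy–Schwarz,
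$$
\Pr(Y_u\in A\mid X=x)\le k\gamma(A-ux)\le ke^{u^2|x|^2/2}\gamma(A)^{1/2}\le k\sqrt{k+1}\,(u\rho)^{1/4}\le\tfrac12 .
$$
Outside $A$, we have $|m_u|<1/u\le|x|/2$, so the squared error is at least $|x|^2/4$. It follows that
$$
e(u)\ge\tfrac18\,\mathbb E\big[|X|^2;\ 4\le u^2|X|^2\le\ell_u/2\big]\qquad(u\le u_*).
$$
For each $x$, the range $u|x|<2$ contributes at most $2|x|$ to $\int|x|^2du$. Hence
$$
\int_0^{u_*}\mathbb E\big[|X|^2;\ u^2|X|^2\le\ell_u/2\big]\,du\le8M+2\rho. \tag{9}
$$

**Step 3: the remaining entropy.** Let $u\le u_*$. Then $\mathbb E\min\{u^2|X|^2,1\}\le u\rho\le\frac12$. Using $\frac12|x-x'|^2\le|x|^2+|x'|^2$, we find
$$
j_u(x)\le u^2|x|^2-\log\mathbb Ee^{-u^2|X|^2}\le u^2|x|^2+2\,\mathbb E\min\{u^2|X|^2,1\}.
$$
The last term contributes at most $4\rho$ to $\mathcal R$.

For $x\ne0$, let $u_x$ be the unique root of $u^2|x|^2=\ell_u/2$. If $u_x<u_*$, then
$$
\int_{u_x}^{u_*}\ell_u\,\frac{du}{u^2}\le\frac{\ell_{u_x}}{u_x}=2u_x|x|^2 .
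$$
In all cases, therefore,
$$
\int_0^{u_*}\min\{u^2|x|^2,\ell_u\}\frac{du}{u^2}\le3|x|^2\min\{u_x,u_*\}.
$$
The mean of the right side is three times the left side of (9). Thus $\mathcal R\le12\mathcal J_k+24M+10\rho$. Substituting in (8) and using (7),
$$
\mathcal J\le1225M+588\mathcal J_k+492\rho\le1225\,(M+\mathcal J_k).\qquad∎
$$

### 3.5. Extension to entropic pairs and general noise

Both extensions use the same chaining inequality.

**Lemma 6.** *Let $Z'\sim\mu$ be coupled with $X$. Let $W_0,W_1,\dots$ be jointly independent of $Z'$ given $X$. Set*
$$
\hat X_i=\mathbb E[X\mid W_0,\dots,W_i],\quad e_i=\mathbb E|X-\hat X_i|^2,\quad \iota_i=I(X;W_{i+1}\mid W_0,\dots,W_i).
$$
*If $e_i\to0$ and $\lambda_i=2^i\lambda_0>0$, then*
$$
\mathbb E\langle Z',X-\hat X_0\rangle\le\frac{2I(X;W_0)}{\lambda_0}+\sum_{i\ge0}\Big(\frac{2\iota_i}{\lambda_i}+\frac{\sigma^2\lambda_ie_i}2\Big).
$$

*Proof.* Let $\Delta_i=\hat X_{i+1}-\hat X_i$, so that $\mathbb E|\Delta_i|^2\le e_i$. Under the product of the laws of $Z'$ and $\Delta_i$, the exponential of $\lambda_i\langle Z',\Delta_i\rangle-\sigma^2\lambda_i^2|\Delta_i|^2/2$ has mean at most one. Donsker–Varadhan and data processing give
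$$
\mathbb E\langle Z',\Delta_i\rangle\le\frac{I(X;W_0)+\iota_0+\dots+\iota_i}{\lambda_i}+\frac{\sigma^2\lambda_ie_i}2 .
$$
Sum over $i$, using $\sum_{i\ge l}\lambda_i^{-1}=2/\lambda_l$. ∎

In both applications, $(Z',X)$ is an optimal coupling. Given $X$, draw $Z_0,Z_1,\dots$ independently from the training coupling, and independently of $Z'$. Set $u_i=2^iu_0$ and $W_i=Z_i+u_iX$ for $i\ge1$.

Then $e_i\le e(u_i)\le\mathbb E|Z|^2/u_i^2\to0$. Moreover, for every $\delta>0$,
$$
\int_\delta^{2\delta}\sum_{i\ge1}u_ie(u_i)\,\frac{du_0}{u_0\log2}\le\frac M{\log2}. \tag{10}
$$

**Proof of Theorem 1(b).** Let $R=I(Z;X)$. Comparison with independent pairing gives $\varepsilon R\le s$.

The entropic plan has density $\exp\big((\langle z,x\rangle-\varphi(z)-\psi(x))/\varepsilon\big)$ with respect to $\gamma\otimes\nu$ [25]. Here $\varphi/\varepsilon$ is a finite log-Laplace transform, so $\varphi$ is smooth and convex, with
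$$
\nabla\varphi(Z)=\mathbb E[X\mid Z],\qquad \varepsilon\nabla^2\varphi(Z)=\operatorname{Cov}(X\mid Z).
$$

Take $W_0=Z_0$. Gaussian integration by parts gives $e_0=\varepsilon\,\mathbb E\Delta\varphi(Z)=\varepsilon s$. Since the gradient of a convex function is an optimal map, $\mathbb E\langle Z',\hat X_0\rangle\le\mathbb E\langle Z,\nabla\varphi(Z)\rangle=s$.

Using the reference law $\mathcal N(u_{i+1}\hat X_i,I)$ and (5), we get $\iota_i\le2R+4u_i^2e_i$. Lemma 6 with $\lambda_i=4u_i$ now gives
$$
F\le s+\frac{5R}{2u_0}+4u_0\varepsilon s+4\sum_{i\ge1}u_ie(u_i).
$$
Average as in (10) with $\delta=1/(2\varepsilon)$, and apply (1):
$$
F\le10s+\frac{4M}{\log2}\le10s+12(S-s)\le12S.\qquad∎
$$

**Proof of the lower bound in Theorem 3.** We may assume $\sigma,L<\infty$. Take $W_0$ constant, so that $\mathbb E\langle Z',\hat X_0\rangle=0$.

The reference law $\mu_{u_{i+1}\hat X_i}$ gives $\iota_i\le2Lu_i^2e_i$. Lemma 6 with $\lambda_i=\sqrt{8L}\,u_i/\sigma$ yields
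$$
F\le2\sqrt2\,\sigma\sqrt L\,\Big(u_0\mathbb E|X|^2+\sum_{i\ge1}u_ie(u_i)\Big).
$$
Apply (10), let $\delta\to0$, and use $M\le2S$. The result is $F\le(4\sqrt2/\log2)\,\sigma\sqrt L\,S\le9\sigma\sqrt L\,S$. ∎

### 3.6. Targets on which the guarantee is tight

We prove the upper bound in Theorem 3. Each atom will have two parts. The first offers OT a large saving. The second lets FM identify the atom early, after which its routing is fixed.

Write $\mu=e^{-U}$ with $U$ convex, possibly taking the value $+\infty$. Fix $0<\sigma'<\sigma$ and $0<L'<L$.

**Construction.** Let $\Lambda_\theta^*$ be the Cramér transform of $\langle\theta,Z\rangle$. There are a unit vector $\theta$ and a number $\xi>0$ with
$$
\Lambda_\theta^*(\xi)<r:=\frac{\xi^2}{2\sigma'^2}.
$$
Otherwise, Legendre duality would give $\sigma\le\sigma'$. Choose also $b\ne0$ with $\mathrm{KL}(\mu_b\|\mu)>L'|b|^2/2$.

For a large integer $N$, set
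$$
n=\lceil e^{rN}\rceil,\qquad N'=\Big\lceil\frac{2rN}{L'|b|^2}\Big\rceil,\qquad \beta=\sqrt{\frac{2r}{L'}}=\frac\xi{\sigma'\sqrt{L'}} .
$$
Let $a$ consist of $N$ copies of $\beta\theta$ followed by $N'$ copies of $b$. Then $|a|^2=(2+o(1))\beta^2N$.

The noise has $n$ independent blocks, each with law $\bar\mu=\mu^{\otimes(N+N')}$. The atom $a_l$ equals $a$ in block $l$ and zero elsewhere. The target is uniform on $a_1,\dots,a_n$.

**OT saving.** Route the noise to the block with the largest sum $\sum_{i\le N}\langle\theta,Z_i^{(l)}\rangle$. The chosen block is uniform and independent of the last $N'$ entries of every block.

By Cramér's theorem [26], each sum is at least $\xi N$ with probability $e^{-N(\Lambda_\theta^*(\xi)+o(1))}$. The maximum is therefore at least $\xi N$ with probability tending to one. Its negative part has mean $O(\sqrt N)$. Hence
$$
F\ge(1-o(1))\,\beta\xi N. \tag{11}
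$$

**FM trajectories.** In block $l$, the velocity $m_u$ equals $p_l\,a$, where $p_l\in[0,1]$ is the posterior probability of $a_l$. Writing $w=y_0^{(l)}$, we have
$$
y_u^{(l)}-ua=w-\tau_ua,\qquad \tau_u=\int_0^u\big(1-p_l(u',y_{u'})\big)\,du' .
$$
The delay $\tau_u$ is nondecreasing.

Keep $N$ fixed and let $u\to\infty$. The event $\{|y_u/u-a_l|<|a|/2\}$ differs from $\{T=a_l\}$ by a set of vanishing probability. The same holds with $Y_u,X$ in place of $y_u,T$. Since $y_u$ and $Y_u$ have the same law, the law of $w-\tau_ua$ given $T=a_l$ converges to $\bar\mu$.

From now on, condition on $T=a_l$. By tightness, $\tau_u$ has a finite limit $\tau\ge0$, and
$$
w=\zeta+\tau a,\qquad \zeta\sim\bar\mu,\qquad \mathrm{law}(w)\le n\bar\mu . \tag{12}
$$
The last statement holds because $\Pr(T=a_l)=1/n$.

**The delay is rarely larger than one.** Suppose $\tau\ge1$. For $i>N$, both $\zeta_i$ and $w_i=\zeta_i+\tau b$ lie in the domain of $U$ almost surely. Convexity along their segment gives
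$$
U(w_i)-U(w_i-b)\ge U(\zeta_i+b)-U(\zeta_i).
$$

The variables on the right are i.i.d. with mean $\mathrm{KL}(\mu_b\|\mu)$, which may be infinite. By the choice of $N'$, there is $\eta>0$ such that their sum exceeds $(r+\eta)N$ with probability tending to one.

On the other hand, comparing the density of $\bar\mu$ with its translate gives
$$
\bar\mu\Big\{w:\sum_{i>N}\big[U(w_i)-U(w_i-b)\big]\ge(r+\eta)N\Big\}\le e^{-(r+\eta)N}.
$$
By (12), $\Pr(\tau\ge1)\le o(1)+ne^{-(r+\eta)N}=o(1)$.

**FM saving.** A log-concave law has exponential moments near zero. For a small fixed $\lambda>0$, (12) therefore gives $\mathbb Ee^{\lambda\langle w,a\rangle}\le e^{O(N)}$, and so $\mathbb E\langle w,a\rangle_+^2=O(N^2)$.

Since $0\le\tau|a|^2=\langle w,a\rangle-\langle\zeta,a\rangle$, it follows that $\mathbb E\tau^2=O(1)$. Cauchy–Schwarz gives $\mathbb E\tau\le1+o(1)$. As $\zeta$ is centered,
$$
\mathbb E\langle w,a\rangle=|a|^2\,\mathbb E\tau\le(2+o(1))\beta^2N .
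$$

These estimates are uniform in $l$, so the same bound holds for $S$. Dividing by (11),
$$
\limsup_{N\to\infty}\frac SF\le\frac{2\beta}\xi=\frac2{\sigma'\sqrt{L'}} .
$$
Letting $\sigma'\uparrow\sigma$ and $L'\uparrow L$ completes the proof. ∎

## 4. Examples

The following examples are analytic. We report no numerical experiments.

### 4.1. Changing the training coupling

**Expensive pairs can give a cheap flow.** Let $V=\mathbb E|X-\mathbb EX|^2$. Taking $q=\nu$ in (2) gives $J(u)\le u^2V$, and hence $\mathcal J_k\le2\sqrt{V\log k}$.

For $\mu=\nu=\gamma$, we have $F=V=d$. When $\log k=o(d)$, the minibatch pairs obtain a vanishing fraction of $F$, while their flow obtains a constant fraction. Proposition 5 also gives
$$
M\ge d/1225-2\sqrt{d\log k}.
$$
Reducing the minimal loss to $o(d)$ thus requires an exponentially large batch.

**Cheaper pairs can give a more expensive flow.** This example is of the type used in [12]. Let $\mu=\nu=\gamma$ in the plane, and let $X$ be the rotation of $Z$ by an angle $\vartheta\in(0,\pi/2)$. These pairs are cheaper than independent pairs.

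Their interpolations never cross, so $S=s=F\cos\vartheta$, which can be an arbitrarily small fraction of $F$. Parts (b) and (c) of Theorem 1 therefore cannot be deduced from part (a) and a reduction in training cost.

### 4.2. Changing the noise

**Correlated Gaussian noise.** For $\mathcal N(0,\Sigma)$, we have $\sigma^2=\lambda_{\max}(\Sigma)$ and $L=1/\lambda_{\min}(\Sigma)$. The worst-case fraction has the order of the inverse square root of the condition number.

**Independent coordinates.** Let $f=e^{-U}$ be a centered log-concave density on $\mathbb R$. Theorem 3 gives
$$
\alpha(f)>0\iff0<\liminf_{|x|\to\infty}\frac{U(x)}{x^2}\le\limsup_{|x|\to\infty}\frac{U(x)}{x^2}<\infty .
$$
The lower growth condition is equivalent to $\sigma<\infty$, because $f$ is monotone in each tail.

The upper growth condition is equivalent to $L<\infty$. It is necessary because Jensen's inequality gives $\mathrm{KL}(\mu_b\|\mu)\ge U(b)-\mathbb EU(Z)$. Conversely, it bounds this divergence by $O(b^2)$ for $|b|\ge1$. By convexity, it also implies $|U'(x)|=O(1+|x|)$. For $|b|\le1$, bounding the divergence by its symmetrized version then gives
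$$
\mathrm{KL}(\mu_b\|\mu)\le\int\big(U(x+b)-U(x)\big)^2\big(f(x)+f(x+b)\big)\,dx=O(b^2).
$$
In particular, $\alpha=0$ for Laplace, logistic and uniform noise.

**Two atoms suffice for uniform noise.** Let $Z$ be uniform on $[-1,1]^d$, and let $X=\pm\mathbf 1$ with equal probabilities, independently of $Z$.

The velocity $m_u$ vanishes where the two translated cubes overlap. A trajectory from $z$ therefore stays fixed until $u=1-\|z\|_\infty$. At that time it leaves one cube, and it cannot re-enter because each coordinate has speed at most one.

Thus FM routes by the sign of the coordinate of largest magnitude, while OT routes by the sign of $\sum_iz_i$. The savings are
$$
S=\mathbb E\|Z\|_\infty=\frac d{d+1},\qquad F=\mathbb E\Big|\sum_iZ_i\Big|\sim\sqrt{\frac{2d}{3\pi}} .
$$
The routing disagreement of [1] tends to $1/2$, the value for independent assignments. Yet the ratio of the two total costs tends to one.

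## 5. Conclusion

With Gaussian noise, exact FM obtains a universal fraction of the optimal saving under independent, minibatch and entropic pairing. The minibatch pairs use the local entropy of the data only up to the logarithm of the batch size, and the flow recovers the remainder up to constants. Under independent pairing, the worst-case fraction for log-concave noise is of order $1/(\sigma\sqrt L)$, which can be zero.

These results concern exact velocity fields and do not address the sample quality of trained networks. The constants are not claimed to be sharp. We leave open the exact value of $\alpha(\gamma)$ and whether the flow's saving increases with the batch size.
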